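# A Sharp Threshold in the Weight Vector Norm for Training with Weight Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictor of a weight-normalized (WeightNorm) network does not depend on the lengths of its weight vectors, but the training guarantees of Cisneros-Velarde et al. (2024) do. Their conditions relax as either the minimum weight vector norm or the width $m$ grows. We ask how large this norm must be, and whether width can replace it. We show that the required norm *grows* with the width, with an exponent that can be arbitrarily large. For odd $p\ge3$, label the vertices of a regular $3p$-gon by repeating $(+1,-1,-1)$, and train a tanh WeightNorm network with one hidden layer by gradient flow from random directions. There is a threshold at norm $m^{(p-2)/2}$, sharp up to logarithmic factors. In a polynomial range below it, the flow converges to a spurious local minimum with probability $1-O(1/m)$. Above it, the flow reaches zero loss on the optimal time scale, even far outside the lazy regime. We also give a sufficient norm for general data, and a lower bound on the training time at any depth.

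## 1 Introduction

WeightNorm (Salimans & Kingma, 2016) parametrizes each neuron by the direction of its weight vector. The length of that vector has no effect on the function computed. It only determines how fast the direction turns during training.

Cisneros-Velarde et al. (2024) analyze smooth WeightNorm networks with the fixed gain $1/\sqrt m$ and single out the *minimum weight vector norm* $\|\bar W\|_2$. Their loss reduction theorem assumes that a restricted strong convexity (RSC) parameter is positive, and that the output layer stays within distance $\rho_1$ of its initial value. For tanh, fixed depth and $\|\bar W\|_2\ge1$, the negative term in that parameter scales as $(1+\rho_1)^3/(\sqrt m\,\|\bar W\|_2)$. Width and norm thus appear interchangeable. This suggests the question we study:

*How large must the minimum weight vector norm be for training to succeed, and can a large width make up for a small norm?*

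Our first contribution (Section 4) gives two general bounds. At any fixed depth, improving on the best odd polynomial of degree $l$ takes time $\Omega(m^{l+1})$. With one hidden layer, norm $Cm^{(k-2)/2}$ suffices for global convergence, where $k$ is the degree needed to interpolate on the inputs.

Our second contribution (Theorem 5.1(a)) shows that a polynomially large norm is really needed. On explicit data, all $m$ independent random neurons merge into $p$ neurons, and training ends at a spurious local minimum. No norm of the form $m^\beta$ prevents this on all data sets.

Our third contribution (Theorem 5.1(b)) is the matching convergence theorem. It shows that the critical norm on these data is $m^{(p-2)/2}$, smaller by a factor $m^p$ than the norm required by the lazy training argument of Section 4.

## 2 Related work

**WeightNorm and the scale of the weights.** The norm of a scale-invariant weight is known to act as an inverse learning rate (Salimans & Kingma, 2016; Arora et al., 2019). Dukler et al. (2020) prove global convergence of wide two-layer ReLU WeightNorm networks with trainable gains, at every initial scale. Wu et al. (2020) show that WeightNorm makes least squares less sensitive to initialization. In the smooth fixed-gain model, we find that the initial scale decides whether training succeeds.

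**Training guarantees for wide networks.** Theorem 4.2 uses the path-length argument of Oymak & Soltanolkotabi (2019) in a lazy regime (Chizat et al., 2019). The grading of eigenvalues by degree in its proof is familiar from flat limits of kernels (Barthelmé & Usevich, 2021). Mean-field theorems (Chizat & Bach, 2018; Petit et al., 2026) give global optimality of limits for smooth activations, but they take the width to infinity before the training time. Our comparison with ideal particles uses local curvature in the spirit of Glasgow et al. (2025). The potential in Appendix E is inspired by the normalized margin of Lyu & Li (2020).

**Failure of training.** Duplicated neurons can form local minima (Fukumizu & Amari, 2000), and wide smooth networks can have suboptimal ones (Ding et al., 2022). Recent work constructs open sets attracted to local minima of ReLU networks, leaving their probability under a given initialization open (arXiv:2612.36301). Holzmüller & Steinwart (2022) show that wide ReLU networks can get stuck because their kinks barely move.

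The closest work is Boursier & Flammarion (2025), which builds on the early alignment described by Maennel et al. (2018). They prove that ReLU networks of any width can converge to a spurious stationary point from a small initialization, and they trace this to non-differentiability. The idea that alignment can prevent interpolation is theirs. Here the activation is analytic and the weights are polynomially large. We must control every neuron, including those that start next to a separatrix, and we locate the threshold from both sides.

## 3 Problem setup: WeightNorm with a prescribed initial norm

We use the network of Cisneros-Velarde et al. (2024) with the activation of their experiments:
$$
\alpha^{(0)}=x,\qquad \alpha^{(l)}_j=\tanh\Big(\frac1{\sqrt m}\frac{(W_j^{(l)})^\top\alpha^{(l-1)}}{\|W_j^{(l)}\|_2}\Big),\qquad f(\theta;x)=v^\top\alpha^{(L)},
$$
for $j\in[m]$ and $l\in[L]$. The loss is $\mathcal L(\theta)=\|y-f(\theta)\|_n^2$, where $f(\theta)=(f(\theta;x_i))_{i\le n}$ and $\|e\|_n^2=\frac1n\sum_ie_i^2$.

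All parameters are trained, by gradient flow (GF) $\dot\theta=-\nabla\mathcal L$ or by gradient descent (GD). Each weight vector is orthogonal to its gradient. Its norm is therefore constant under GF and nondecreasing under GD.

**Assumption 1 (Data).** The inputs are unit vectors, no two are parallel, and $|y_i|\le1$.

**Assumption 2 (Initialization).** We have $L=1$. The vectors $W_j$ start independent and uniform on the sphere of radius $r\ge1$, so $\|\bar W\|_2=r$. The output layer starts at a fixed unit vector $v_0$ with $\|v_0\|_\infty\le m^{-1/3}$, for example one with entries $\pm m^{-1/2}$.

**Definition 3.1 (Degree of the inputs).** For odd $l$, let $\mathcal P_l\subseteq\mathbb R^n$ consist of the values on the inputs of odd polynomials of degree at most $l$. Let $\Pi_l$ be the orthogonal projection onto $\mathcal P_l$. The *degree* is the least odd $k\ge3$ with $\mathcal P_k=\mathbb R^n$.

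The degree is finite, because a product of linear forms isolates any one input. Asymptotic notation refers to $m\to\infty$ with the inputs fixed.

## 4 The cost of width, and a norm that always suffices

The proofs for this section are in Appendix A.

**Proposition 4.1 (Wide WeightNorm networks are nearly polynomial).** Under Assumption 1, for every depth $L$, every $\theta$ and every odd $l$,
$$\|(I-\Pi_l)f(\theta)\|_n\le C_l\|v\|_2\,(L^2/m)^{(l+1)/2}.$$
Consequently, GF from any initialization with $\|v_0\|_2=1$ satisfies
$$\sqrt{\mathcal L(\theta_t)}\ge\|(I-\Pi_l)y\|_n-C_l(1+2\sqrt t)(L^2/m)^{(l+1)/2}.$$

**Remark 4.1 (The radius $\rho_1$ depends on the width).** At fixed depth, beating the best odd polynomial of degree $l$ by a constant requires $\rho_1=\Omega(m^{(l+1)/2})$. Once this is inserted in the RSC parameter, width no longer reduces its negative term. ∎

**Theorem 4.2 (A sufficient weight vector norm).** Under Assumptions 1 and 2, there are $c,C>0$, depending only on the inputs, with the following property. If $r\ge Cm^{(k-2)/2}$, then with probability $1-o(1)$, simultaneously for all labels,
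$$\mathcal L(\theta_t)\le4\exp(-c\,m^{1-k}t).$$
This holds for GF, and for GD with step size $\eta\le1/8$ when $t$ is $\eta$ times the number of steps.

## 5 A sharp threshold for the minimum weight vector norm

Fix an odd $p\ge3$ and let $n=3p$. For $a\in[0,4/3]$, consider the data
$$
x_i=(\cos\psi_i,\sin\psi_i),\qquad \psi_i=\frac{2\pi i}{n},\qquad y_i=a\cos(p\psi_i)-\frac13. \tag{1}
$$
For $a=4/3$, every third label is $+1$ and the others are $-1$. Define
$$r_*=a\,m^{(p-2)/2}.$$

**Theorem 5.1 (Sharp threshold).** There are $\nu,c,C_0>0$, depending only on $p$, such that GF on the data (1), under Assumption 2, satisfies the following with probability $1-O(1/m)$. The statement is uniform in $a$, $r$ and $v_0$.

**(a)** If $a\ge1/m$ and $m^{-\nu}r_*\le r\le r_*/\log^2m$, then GF converges to a local minimizer with loss $\frac19+o(1)$. The limit has exactly $p$ distinct weight vectors up to sign.

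**(b)** If $r\ge r_*\log^{C_0}m$, then $\mathcal L(\theta_t)\le4\exp(-c\,m^{1-n}t)$ for all $t\ge0$.

The proof occupies Appendices B to E, and the corollaries are proved in Appendix F. The minimizer in (a) is spurious: the set of representable functions does not depend on $r$, and (b) attains zero loss.

**Corollary 5.2 (No polynomial norm is safe).** For every $\beta\ge0$ there is a fixed set of inputs on which the following holds for $r=m^\beta$, with probability $1-O(1/m)$. GF fits the constant labels $-1/3$ exactly. For suitable labels within $o(1)$ of these, it ends at loss $\frac19+o(1)$, asymptotically that of the zero predictor.

For $r=1$, nine inputs and a perturbation of size $m^{-1/2}\log^2m$ suffice.

**Corollary 5.3 (Gradient descent).** On the event of Theorem 5.1, GD with any sufficiently small constant step size has the same limiting loss as GF. The bound on the step size may depend on the width, the labels and the initialization.

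**Remark 5.1 (Where the exponent comes from).** A neuron contributes to frequency $p$ with strength $m^{-p/2}$. Fitting $a\cos p\psi$ with $m$ neurons thus needs output weights of size $r_*$. A neuron turns appreciably once its output weight reaches $r$.

If $r\ll r_*$, the neurons align with the extrema of $\cos p\psi$ before that frequency is fitted. They are then unable to fit the constant, which has frequency $n$ on the polygon. If $r\gg r_*$, they are still spread out when they begin to learn frequency $n$. ∎

**Remark 5.2 (Comparison with lazy training).** The polygon has degree $k=n$. On the $\pm1$ labels of the 9-gon, Theorem 4.2 asks for $r\ge Cm^{7/2}$, whereas the true threshold is $m^{1/2}$. Between the two, up to logarithms, all neurons gather in nine clusters and training still succeeds. The time scale $m^{n-1}$ in (b) is optimal by Proposition 4.1, since $\|(I-\Pi_{n-2})y\|_n=1/3$. ∎

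**Remark 5.3 (Widening can destroy a guarantee).** By Theorem 4.2, there are a width $m_0$ and a norm $r_0$ for which GF fits every labeling of the 9-gon with probability at least $0.99$. Keep $r_0$ and let $m\to\infty$. By Theorem 5.1(a), for each large $m$ some labeling defeats GF with probability $1-O(1/m)$. ∎

## 6 Conclusion

For WeightNorm with gain $1/\sqrt m$, width cannot replace the minimum weight vector norm. The norm that guarantees training grows polynomially with the width, and on the data (1) we determined its exponent exactly. This is consistent with the conditional theorem of Cisneros-Velarde et al. (2024), but shows that width alone does not deliver global convergence.

Our threshold concerns one hidden layer and small steps. We do not treat stochastic gradients or norms below $m^{-\nu}r_*$. In particular, the labels that cause failure at $r=1$ depend on $m$, and whether fixed labels can do so remains open.

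## A Proofs for Section 4

### A.1 Proof of Proposition 4.1

Each layer is a map $z\mapsto\tanh(Az)$ whose $m$ rows have norm $m^{-1/2}$. Its first derivative has norm at most $1$, and its $i$-th derivative has norm at most $C_im^{-(i-1)/2}$.

We claim that $\|D_x^s\alpha^{(l')}\|\le C_s(L/\sqrt m)^{s-1}$ for all $l'\le L$. This is clear for $s=1$. For $s\ge2$, use induction and the Faà di Bruno formula. The partition with one block passes on the previous layer's $s$-th derivative without increasing its norm. A partition with $i\ge2$ blocks contributes at most
$$Cm^{-(i-1)/2}(L/\sqrt m)^{s-i}\le CL^{s-2}m^{-(s-1)/2}.$$
Summing over layers proves the claim.

Since $f$ is odd in $x$, its Taylor polynomial of order $l+1$ at $0$ is odd and has degree at most $l$. The claim with $s=l+2$ gives the first inequality. For the second, $\|\alpha^{(L)}\|_2\le1$ gives $\mathcal L(\theta_0)\le4$, and Cauchy–Schwarz gives $\|\theta_t-\theta_0\|_2\le\sqrt{t\mathcal L(\theta_0)}$. ∎

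### A.2 Proof of Theorem 4.2

Let $\tanh t=\sum_{l\text{ odd}}\tau_lt^l$. The coefficients are nonzero and alternate in sign. Decompose the residual as $e=\sum_{l\le k}e_l$ with $e_l\in\mathcal P_l\ominus\mathcal P_{l-2}$, where $\mathcal P_{-1}=\{0\}$. Put
$$Q_e(u)=\sum_l\frac{\tau_l}n\sum_ie_{l,i}(u^\top x_i)^l .$$
The $l$-th term is harmonic, because $\|x_i\|_2=1$ and $e_l\perp\mathcal P_{l-2}$. It vanishes only if $e_l=0$. Harmonics of different degrees are orthogonal, so $\mathbb E\,Q_e(u)^2\ge c\|e\|_n^2$ for uniform $u$.

Let $u_j=W_j/\|W_j\|_2$. By the law of large numbers and Lipschitz continuity, the following holds with probability $1-o(1)$. For all $e$, we have $\frac1m\sum_jQ_e(u_j)^2\ge\frac c2\|e\|_n^2$ whenever $\frac1m\sum_j\|u_j-u_j(0)\|_2$ is below a small constant. With $\tilde e=\sum_lm^{-l/2}e_l$, Taylor expansion gives
$$\frac1n\sum_ie_i\tanh(m^{-1/2}u^\top x_i)=Q_{\tilde e}(u)+O(\|\tilde e\|_n/m).$$
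Hence $\|\nabla_v\mathcal L\|_2^2\ge\mu_0\mathcal L$, where $\mu_0=c'm^{1-k}$.

Consider the set where $\|\theta-\theta_0\|_2\le9/\sqrt{\mu_0}$ and all $\|W_j\|_2\ge r$. There the mean displacement of the $u_j$ is at most $9/(r\sqrt{m\mu_0})$, which is small if $C$ is large. Direct differentiation also gives
$$\|\nabla_\theta f\|_2^2\le1+\frac{\|v\|_2^2}{mr^2}\le2,\qquad \|\nabla_\theta^2f\|_2=O\Big(\frac{\|v\|_2}{\sqrt m\,r^2}+\frac1{\sqrt m\,r}\Big)=o(1).$$

Suppose a GD iterate lies within $8/\sqrt{\mu_0}$ of $\theta_0$ and has loss at most $4$. The next step has length below $1$, and $\|\nabla^2\mathcal L\|_2\le5$ along it. The new loss therefore satisfies $\mathcal L^+\le\mathcal L-\frac\eta2\|\nabla\mathcal L\|_2^2$. It follows that
$$\mathcal L^+\le(1-\eta\mu_0/2)\mathcal L,\qquad \eta\|\nabla\mathcal L\|_2\le4(\sqrt{\mathcal L}-\sqrt{\mathcal L^+})/\sqrt{\mu_0}. \tag{2}$$
The second inequality telescopes, so the iterates stay within $8/\sqrt{\mu_0}$. For GF, use $\|\dot\theta\|_2\le-2\mu_0^{-1/2}\frac d{dt}\sqrt{\mathcal L}$ in the same way. ∎

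## B Reduction to a particle system

From now on, $c$ and $C$ depend only on $p$, and $m$ is large. We write $\langle\cdot\rangle$ for the average over neurons, $\|\cdot\|$ for the root mean square over neurons, and $|\cdot|$ for the Euclidean norm.

### B.1 Fourier coordinates

Write $W_j=r(\cos\varphi_j,\sin\varphi_j)$. The *modes* $e_\iota$ are $\cos l\psi$ and $\sin l\psi$ for odd $l<n$, together with $\cos n\psi$. They form an orthogonal basis of functions on the polygon, where $\cos n\psi=1$. Let $|\iota|$ be the frequency of $e_\iota$. The subscript $n$ denotes the mode $\cos n\psi$.

The cosine series of $\tanh(m^{-1/2}\cos\psi)$ has only odd frequencies. Its $l$-th coefficient is at most $Cm^{-l/2}$ in size, and is asymptotic to $2^{1-l}\tau_lm^{-l/2}$. Collecting the frequencies congruent to $\pm|\iota|$ modulo $2n$ gives
$$
\tanh\big(m^{-1/2}\cos(\psi_i-\varphi)\big)=\sum_\iota g_\iota\chi_\iota(\varphi)e_\iota(\psi_i),\qquad |g_\iota|\asymp m^{-|\iota|/2},\qquad\|\chi_\iota-e_\iota\|_{C^3}\le Cm^{-2},
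$$
where $g_\iota$ has the sign of $\tau_{|\iota|}$. The frequencies that occur imply three exact symmetries.

- For the modes $\cos p\psi$ and $\cos n\psi$, the function $\chi_\iota$ is even, with period $2\pi/p$ and $2\pi/n$ respectively. We normalize $g_\iota$ so that $\chi_\iota(0)=1$.
- For every other mode, $\sum_{\ell=1}^p\chi_\iota(2\pi\ell/p)=0$.
- For all modes, $\chi_\iota(\varphi+\pi)=-\chi_\iota(\varphi)$.

Set $q=p$ in case (a) and $q=n$ in case (b). The subscript $0$ denotes the *driving mode* $\cos q\psi$. Let $z_j=(b_j,\varphi_j)$ with $b_j=\pm v_j/r$, and define
$$U_\iota(b,\varphi)=b\chi_\iota(\varphi),\qquad M_\iota=\langle U_\iota(z)\rangle,\qquad M_\iota^*=\frac{\pm\hat y_\iota}{g_\iota mr},$$
where $y=\sum\hat y_\iota e_\iota$. The common sign is chosen so that $B:=M_0^*>0$. The loss is then a constant multiple of
$$\Phi=\tfrac12\sum_\iota w_\iota(M_\iota-M_\iota^*)^2,\qquad w_0=1,\qquad w_\iota\asymp m^{q-|\iota|}.$$

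In these coordinates GF reads $\dot z_j=-r^{-2}\nabla_{z_j}\mathcal L$. After multiplying time by a factor of order $m^{1-q}$, it becomes
$$
\dot z_j=\sum_\iota\lambda_\iota\nabla U_\iota(z_j),\qquad\lambda_\iota=w_\iota(M_\iota^*-M_\iota). \tag{3}
$$
This is the gradient flow of $\Phi$ for the norm $\|\cdot\|$. Moreover, $\dot M_\iota=\sum_{\iota'}G_{\iota\iota'}\lambda_{\iota'}$, where $G_{\iota\iota'}=\langle\nabla U_\iota\cdot\nabla U_{\iota'}\rangle$.

A mode is *active* if $|\iota|<2q$. We write $G$ for the active block of the Gram matrix, and $\perp$ for the active modes other than $0$. The two cases are as follows.

- In case (a), $B\asymp r_*/r$ and $M_\perp^*=0$. The remaining target $M_n^*\asymp Bm^p/a$ is positive, because $\tau_p\tau_{3p}<0$. Inactive modes have $w_\iota\le Cm^{-p-1}$, and $w_nM_n^*\le Cm^{-5/2}$. Set $S=2B$.
- In case (b), all modes are active, $B\asymp m^{(n-2)/2}/r$ and $|M_\perp^*|\le Cr_*/r$. Also $w_\iota\ge cm^2$ for $\iota\ne0$. Set $S=\log^2m$.

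### B.2 Conventions

Let $h=S^{-A}$ and $\varepsilon=h^{200q}$. We write $X\lesssim Y$ for $X\le S^CY$, where $C$ does not depend on $A$. Fix $A$ so large that $S^C\sqrt h\to0$ for each of the finitely many such $C$ below. Then choose $\nu$ small and $C_0$ large so that
$$\max\{m^{-1/3},|M_\perp^*|\}\le\varepsilon .$$
In particular, $|b_j(0)|\le\varepsilon$ and $\log(1/h)\le\log m\le C\sqrt S$.

The *centers* are the $q$ angles $2\pi\ell/q$. A *cluster* consists of the neurons nearest to one center, and $\vartheta_j$ is the offset of $\varphi_j$ from its center. A *flip* $(b_j,\varphi_j)\mapsto(-b_j,\varphi_j+\pi)$ preserves (3).

We use the following fact.

**(H)** A nonzero combination of active modes cannot have a double zero at every center. Including the antipodes it would have $4q$ zeros, but its degree is below $2q$.

It follows that $G\succeq cI$ whenever all $b_j\ge1$, $\|\vartheta\|=o(1)$, and each cluster holds a fraction at least $1/(2q)$ of the neurons.

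### B.3 A bound that is uniform over time scales

The weights $w_\iota$ differ by powers of $m$. The next lemma does not depend on them.

**Lemma B.1.** Let $X(t)\in\mathbb R^K$ solve $\dot X=G(t)\lambda+F(t)$, where $\lambda=-\operatorname{diag}(w)X$ and all $w_i>0$. Suppose $\kappa^{-1}I\preceq G(t)\preceq\kappa I$ with $\kappa\ge1$. Then
$$\int_0^t|\lambda|\le(1+2\kappa^2)^K\Big(|X(0)|+\int_0^t|F|\Big).$$

*Proof.* The equation is linear, so by Duhamel's formula we may assume $F=0$. Order the weights as $w_1\ge\dots\ge w_K$ and set $w_{K+1}=0$. Let $E=\sum_iw_iX_i^2$ and $Y=|X(0)|+\kappa\int_0^t|\lambda|$. Then $|X|\le Y$ and $\dot E\le-2|\lambda|^2/\kappa$.

Let $t_i$ be the first time that $E\le2w_iY^2$, or the final time if there is none. Thus $t_1=0$. On $(t_i,t_{i+1})$ the first $i$ coordinates carry at least half of $E$, so $|\lambda|^2\ge w_iE/2$. Hence $-\frac d{dt}\sqrt E\ge\kappa^{-1}\sqrt{w_i/2}\,|\lambda|$, which gives $\int_{t_i}^{t_{i+1}}|\lambda|\le2\kappa Y(t_i)$. Therefore $Y(t_{i+1})\le(1+2\kappa^2)Y(t_i)$. After $t_{K+1}$ we have $X=0$. ∎

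In all applications $\kappa\lesssim1$.

## C Collapse of the neurons

Define
$$s(t)=\int_0^t\lambda_0,\qquad\mu=|\lambda_\perp|+m^{-2}(1+\lambda_0),\qquad\Lambda(t)=\int_0^t\mu .$$
Let $T$ be the first time that $\lambda_0\le h^3$ or $s=S$. Then $T\le Sh^{-3}$, so $\int_0^Tm^{-2}(1+\lambda_0)\le\varepsilon$.

Put $U(b,\varphi)=b\cos q\varphi$. While $t\le T$ and all $|b_j|\le2S$, equation (3) gives
$$\dot z_j=\lambda_0\nabla U(z_j)+O(S^C\mu). \tag{4}$$
So as long as $\Lambda\le h^3$, we have $|b_j|\le s+o(1)$ and (4) remains valid. Computing the Hessian gives
$$\lambda_{\max}(\nabla^2U)\le q|\sin q\varphi|+q^2\max(-U,0). \tag{5}$$

### C.1 Ideal particles

Let $\bar z_j(s)$ solve $\bar z'=\nabla U(\bar z)$ from $(0,\varphi_j(0))$. Along this flow $U\ge0$, and
$$\sin q\bar\varphi=e^{-q^2\bar b^2/2}\sin q\varphi(0),\qquad|\bar b|'=|\cos q\bar\varphi|\ge\max\big\{|\cos q\varphi(0)|,\tfrac12\min(|\bar b|,1)\big\}.$$
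Call neuron $j$ *typical* if $|\cos q\varphi_j(0)|\ge h^8$. For typical neurons and $s_1:=20\log(1/h)\le s\le S$, these relations give $|\bar b_j|\ge2\log(1/h)$. Hence
$$|\sin q\bar\varphi_j|\le h,\qquad|\bar b_j|=s+O(\log m). \tag{6}$$

The law of $\bar z_j(s)$ is invariant under $\varphi\mapsto-\varphi$ and $\varphi\mapsto\varphi+2\pi/q$. So for $\iota\in\perp$, both $\mathbb E\,be_\iota$ and $\mathbb E\,\nabla(be_\iota)\cdot\nabla U$ vanish.

The matrix $\mathbb E\,\nabla(be_\iota)\cdot\nabla(be_{\iota'})$ over active modes is at least $cI$, uniformly in $s\ge0$. Indeed, it is continuous in $s$, and it is positive definite because $\bar\varphi(s)$ has full support. As $s\to\infty$, we have $|\bar b|\to\infty$ and $\bar\varphi$ becomes uniform on the centers and their antipodes, so (H) bounds it below.

Apply Hoeffding's inequality on a polynomially fine grid of values of $s\le S$ and of arcs. With probability $1-O(1/m)$ we obtain the event $\mathcal E$ that:

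- every arc contains its expected fraction of the initial angles, up to $\varepsilon$;
- for all $s\le S$, the configuration $\bar z(s)$ has $|M_\perp|+|G_{\perp0}|\le C\varepsilon$ and $G\succeq cI$.

On $\mathcal E$, the fraction of atypical neurons is $O(h^8)$.

### C.2 The interaction stays small

**Lemma C.1.** On $\mathcal E$, for all $t\le T$, we have $\Lambda\le h^3$, $|M_\perp-M_\perp^*|\le h^3$ and $G\succeq cI$. Every typical neuron is within $h$ of $\bar z_j(s(t))$.

*Proof.* Let $\delta_j=z_j(t)-\bar z_j(s(t))$. We work up to the first time that $\Lambda=h^3$ or $\|\delta\|=h$, and show that it does not occur. Until then, $|\delta_j|\lesssim1$, $G\succeq cI$ and $|G_{\perp0}|\lesssim\varepsilon+\|\delta\|$. Lemma B.1 for $X=M_\perp-M_\perp^*$, with the other modes as forcing, gives
$$\Lambda(t)\lesssim\varepsilon+\sup_{[0,t]}\|\delta\|. \tag{7}$$

Put $J_j=\delta_j\cdot(\nabla U(z_j)-\nabla U(\bar z_j))$. By (4) and (5),
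$$\tfrac12\tfrac d{dt}|\delta_j|^2\le\lambda_0J_j+S^C\mu|\delta_j|,\qquad J_j\le\big(q|\sin q\bar\varphi_j|+S^Ch\big)|\delta_j|^2\ \text{ if }|\delta_j|\le h. \tag{8}$$

On average, the interaction has a favorable sign. Taylor's formula gives $\langle\delta\cdot\nabla U_\iota(z)\rangle=M_\iota(z)-M_\iota(\bar z)+O(S^C\|\delta\|^2)$. Also $\lambda_\perp\cdot(M_\perp(z)-M_\perp^*)\le0$ and $|M_\perp^*-M_\perp(\bar z)|\le C\varepsilon$. Therefore
$$\tfrac12\tfrac d{dt}\|\delta\|^2\le\lambda_0\langle J\rangle+S^C\big(\mu\|\delta\|^2+\mu\varepsilon+m^{-2}(1+\lambda_0)\big). \tag{9}$$

*The range $s\le s_1$.* Here $e^{qs}\le h^{-20q}$. While $\Lambda\le h^{50q}$, (8) gives $\max_j|\delta_j|\lesssim h^{30q}$. Then (9) gives $\|\delta\|^2\lesssim h^{-40q}\varepsilon$, and (7) gives $\Lambda\lesssim h^{80q}$. By continuity, these bounds hold throughout the range.

*The range $s\ge s_1$.* For typical neurons, (6) and (8) give $|\delta_j|\lesssim h^3$. The other neurons have $J_j\lesssim1$. Hence $\langle J\rangle\lesssim h\|\delta\|^2+h^8$, and (9) yields $\|\delta\|\lesssim h^4$. By (7), $\Lambda\lesssim h^4$.

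Thus neither stopping condition is reached. Finally, $|M_\perp-M_\perp^*|\lesssim\varepsilon+\|\delta\|\lesssim h^4$. ∎

### C.3 No neuron is left behind

Lemma C.1 allows a small fraction of the neurons to linger at the saddles of $U$. We now exclude every one of them.

**Lemma C.2.** Suppose $B\ge S/2$. With probability $1-O(1/m)$, the event $\mathcal E$ holds, $s(T)\ge S/3$, and the following is true after flips. Whenever $t\le T$ and $s(t)\ge S/3$, each cluster holds a fraction $1/q+O(h^8)$ of the neurons, and
$$b_j=s+O(\log m),\qquad|\vartheta_j|\lesssim h^3\qquad\text{for all }j.$$

*Proof.* On $\mathcal E$ we have $|M_0|\le(1+o(1))s+o(1)$. Hence $s(T)\ge S/3$. The deterministic time $t_1=B^{-1}\log m$ satisfies $t_1<T$ and $s(t_1)=(1+o(1))\log m$. By (4),
$$\tfrac d{dt}U(z_j)\ge\lambda_0|\nabla U(z_j)|^2-S^C\mu. \tag{10}$$
In particular, $U(z_j)\ge-h^2$ on $[0,T]$.

Call neuron $j$ *late* if $U(z_j(t_1))\le h^2$. In that case $\int_0^{t_1}\lambda_0|\nabla U(z_j)|^2\le2h^2$. Its path then has length $\lesssim h$ and contains a point with $|\nabla U|\lesssim h$. So on $[0,t_1]$ it stays within $S^Ch$ of one of the $2q$ saddles $(0,\varphi)$ with $\cos q\varphi=0$.

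Fix $j$ and all other initial angles. Take two values of $\varphi_j(0)$, at distance $\Delta$, for both of which $\mathcal E$ holds and $j$ is late at the same saddle. We show that $\Delta\le m^{-2}$. Let $z$ and $\tilde z$ be the two trajectories, and let $\zeta=z-\tilde z\in\mathbb R^{2m}$. We work on $[0,t_1]$ for as long as $|\zeta|\le\sqrt h$.

*Step 1: the whole system expands at rate at most $q$.* Taylor's formula at both ends of each segment $[z_i,\tilde z_i]$ gives
$$\tfrac12\tfrac d{dt}|\zeta|^2=m(\lambda-\tilde\lambda)\cdot(M-\tilde M)+\tfrac12\sum_{i,\iota}\zeta_i^\top(\lambda_\iota H_{i\iota}+\tilde\lambda_\iota\tilde H_{i\iota})\zeta_i,$$
where $H_{i\iota}$ and $\tilde H_{i\iota}$ are Hessians of $U_\iota$ on that segment. The first term is nonpositive. By (5), the second is at most
$$\Big[\tfrac12(\lambda_0+\tilde\lambda_0)(q+S^C\sqrt h)+S^C(\mu+\tilde\mu)\Big]|\zeta|^2 .$$
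Since $|\lambda_0-\tilde\lambda_0|\lesssim m^{-1/2}$, we get $|\zeta|\le2\Delta e^{qs}$.

*Step 2: the multipliers barely change.* The moments and Gram entries of the two trajectories differ by $\lesssim m^{-1/2}|\zeta|$. Apply Lemma B.1 to the active coordinates of $M-\tilde M$. The forcing and the inactive coordinates of $\lambda-\tilde\lambda$ are $\lesssim(\tilde\lambda_0+\tilde\mu)m^{-1/2}|\zeta|$. Hence $\int_0^t|\lambda-\tilde\lambda|\lesssim m^{-1/2}\Delta e^{qs(t)}$. Integration by parts gives
$$\int_0^te^{-qs}|\lambda-\tilde\lambda|\lesssim m^{-1/2}\Delta .$$

*Step 3: neuron $j$ expands at rate $q$.* The Hessian of $U$ at the saddle has eigenvalues $\pm q$, with eigenvectors along the diagonals. Let $\xi$ be the unstable coordinate of $\zeta_j$. Then $|\xi(0)|=\Delta/\sqrt2$ and
$$|\dot\xi-q\lambda_0\xi|\lesssim(h\lambda_0+\mu)|\zeta|+|\lambda-\tilde\lambda|.$$
Steps 1 and 2 give $|e^{-qs}\xi-\xi(0)|\lesssim h\Delta$. Therefore
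$$|\zeta_j|\ge\tfrac12\Delta e^{qs}\ge\tfrac14|\zeta|.$$
But $|\zeta_j|\lesssim h$, so the condition $|\zeta|\le\sqrt h$ persists until $t_1$. Since $q\ge3$, we conclude that $\Delta\le e^{-qs(t_1)}\le m^{-2}$.

By Fubini's theorem and a union bound over neurons and saddles, the probability that $\mathcal E$ holds and some neuron is late is $O(1/m)$.

*Step 4: convergence to the centers.* Suppose that no neuron is late. Then $U(z_j)\ge h^2/2$ on $[t_1,T]$, and we flip so that $b_j>0$. We have $|\nabla U|^2\ge\frac12\min(U,1)$, and the error in (10) has integral $o(h^2)$. Hence $U(z_j)\ge1$ once $s\ge C\log m$. Next,
$$\tfrac d{dt}\sin q\varphi_j=-q^2\lambda_0U(z_j)\sin q\varphi_j+O(S^C\mu).$$
So $|\vartheta_j|\lesssim h^3$ after $s$ increases by a further $C\log m$, and (4) then gives $b_j=s+O(\log m)$.

Finally, a typical neuron joins the same cluster as its ideal particle. Each cluster receives two antipodal arcs of initial angles, each of length $\pi/q$. This gives the fractions. ∎

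## D Trapping below the threshold

We prove Theorem 5.1(a). Lemma C.2 applies, since $S=2B$. If $s(T)=2B$, then $M_0(T)>B$, which contradicts $\lambda_0(T)\ge h^3$. So $\lambda_0(T)=h^3$, and $b_j(T)=(1+o(1))B$ for all $j$.

### D.1 The local minima

Define $\sigma$ and $\omega$ by
$$\omega=\sigma-B=w_n(M_n^*-\sigma).$$
Then $\omega\asymp Bm^{-p}/a$ and $0<\omega\le Cm^{-5/2}$. Since $1/m\le a\le4/3$,
$$\omega\lesssim w_\iota\ \text{ for active modes},\qquad w_\iota\le\omega\ \text{ for inactive modes}. \tag{11}$$

Suppose all $\vartheta_j=0$, and every cluster has *mass* $\langle b\mathbf 1_{\rm cluster}\rangle=\sigma/p$. By the symmetries in B.1, the moments are then $M_0^\circ=M_n^\circ=\sigma$, and $M_\iota^\circ=0$ otherwise. Expanding the squares around $M^\circ$ gives $\Phi=\Phi^\circ+E$, where $\Phi^\circ$ is a constant and
$$E=\tfrac12\sum_\iota w_\iota(M_\iota-M_\iota^\circ)^2+\langle bV(\varphi)\rangle,\qquad V=\omega(\chi_0-\chi_n).$$
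At every center, $V=V'=0$ and $V''=(8p^2+o(1))\omega$.

For the rest of this appendix, redefine $\lambda_\iota=w_\iota(M_\iota^\circ-M_\iota)$. The flow becomes
$$\dot z_j=\sum_\iota\lambda_\iota\nabla U_\iota(z_j)-\big(V(\varphi_j),\,b_jV'(\varphi_j)\big). \tag{12}$$

Let $D=\|\vartheta\|+|(M-M^\circ)_{\rm active}|$. By Lemmas C.1 and C.2, $D(T)\lesssim h^3$. Consider the region
$$\mathcal N=\{D\le h,\ \text{ and }\ B/2\le b_j\le2B,\ |\vartheta_j|\le h\ \text{ for all }j\}.$$
On $\mathcal N$ we have $G\succeq cI$ and $E\ge0$. Interior points with $E=0$ are thus local minimizers.

### D.2 A Polyak–Łojasiewicz inequality on $\mathcal N$

The active modes span all functions on the $p$ centers. So each cluster mass is within $S^CD$ of $\sigma/p$. Let $\xi_j=(\xi_j^b,\vartheta_j)$, where $\xi^b$ is constant on each cluster and is chosen so that $z-\xi$ has all masses equal to $\sigma/p$. Then
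$$M(z-\xi)=M^\circ,\qquad\|\xi\|+\max_j|\xi_j^b|\lesssim D.$$
In particular, $|M-M^\circ|\lesssim D$. By (11), the inactive multipliers are $\lesssim\omega D$, and
$$\omega D^2\lesssim E\lesssim|\lambda|D+\omega D^2. \tag{13}$$
The inactive terms and the $V$ term of (12) have norm $\lesssim\omega D$. Since $G\succeq cI$, this gives $|\lambda|\lesssim\|\nabla\Phi\|+\omega D$.

We now test the gradient against $\xi$. Taylor's formula gives $\langle\nabla U_\iota\cdot\xi\rangle=M_\iota-M_\iota^\circ+O(S^CD^2)$. Near the centers, $\vartheta V'\ge\frac32V\ge0$, and also $|\xi_j^b|\le b_j/2$. Therefore
$$\langle\nabla\Phi\cdot\xi\rangle\ge E-S^C|\lambda|D^2 .$$
It follows that $E\lesssim\|\nabla\Phi\|D+\omega D^3$. The last term is $\lesssim hE$ and can be absorbed. Together with (13), this yields
$$\sqrt{\omega E}\lesssim\|\nabla\Phi\|,\qquad|\lambda|\lesssim\|\nabla\Phi\|. \tag{14}$$

### D.3 The flow never leaves $\mathcal N$

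Let $I(t)=\int_T^t|\lambda|$. In $\mathcal N$, equation (12) gives
$$\tfrac d{dt}|\vartheta_j|\le-\omega|\vartheta_j|+S^C|\lambda|,\qquad|\dot b_j|\lesssim|\lambda|+\omega|\vartheta_j|.$$
Integrating the first inequality bounds both $|\vartheta_j|$ and $\int\omega|\vartheta_j|$. Hence
$$\max_j|z_j(t)-z_j(T)|+D(t)\lesssim h^3+I(t). \tag{15}$$

On $[T,T+h/\omega]$, apply Lemma B.1 to the active modes, with forcing $\lesssim\omega D$. It gives $I\lesssim h^3+h\sup D$. Combined with (15), this yields $I+D\lesssim h^3$, so the flow stays in $\mathcal N$ on this interval. At some time $t'$ in the interval we have $|\lambda|\lesssim\omega h^2$. By (13), $E(t')\lesssim\omega h^5$.

After $t'$, and while the flow is in $\mathcal N$, the identity $\dot E=-\|\nabla\Phi\|^2$ and (14) give
$$\int_{t'}^t|\lambda|\lesssim\int_{t'}^t\|\nabla\Phi\|\lesssim\sqrt{E(t')/\omega}\lesssim h^{5/2}.$$
By (15), the flow stays away from the boundary of $\mathcal N$ forever. It has finite length, and $E\to0$ by (14). It therefore converges to a local minimizer with all $\vartheta_j=0$.

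On the polygon, the limiting predictor is
$$\frac\sigma B\,a\cos p\psi-\frac{\sigma}{3M_n^*}=a\cos p\psi+o(1).$$
Its loss is $\frac19+o(1)$. ∎

## E Convergence above the threshold

We prove Theorem 5.1(b), with $\lambda$ as in (3). It suffices to show that $G\succeq cI$ at all times. Indeed, all $w_\iota\ge1$, so this gives $\dot\Phi=-\lambda^\top G\lambda\le-2c\Phi$. Undoing the time change yields the stated rate. Lemma C.1 covers $[0,T]$.

Suppose first that $\lambda_0(T)\le h^3$. Then $|M-M^*|\le2h^3$ at time $T$, including when $T=0$. While each neuron stays within $h$ of its position at time $T$, we have $G\succeq cI$. Lemma B.1 with $F=0$ bounds every displacement by $S^Ch^3$, so this remains true forever.

Otherwise $s(T)=S$ and $\lambda_0(T)>0$. By (6) and Lemma C.1, $B>M_0(T)\ge S/2$, so Lemma C.2 applies. The amplitudes $b_j$ may still have to grow by a power of $m$. We show that the clusters survive this growth.

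### E.1 A potential

Let $R=\sum_\iota\lambda_\iota\chi_\iota$, so that $\dot b_j=R(\varphi_j)$ and $\dot\varphi_j=b_jR'(\varphi_j)$. Define
$$P=\sum_{\iota\in\perp}\frac{\lambda_\iota^2}{w_\iota},\qquad\rho=\sqrt{2\Phi}=\sqrt{\lambda_0^2+P},\qquad\Gamma=B-\rho,\qquad N=\langle b\rangle,$$
$$Z=N-\Gamma=\langle b(1-\chi_0)\rangle+(\rho-\lambda_0).$$
Thus $\Gamma$ measures progress and $Z$ measures wasted amplitude. By uniqueness of solutions, $\rho>0$ at all finite times. We have
$$\dot N=\langle R\rangle,\qquad\rho\dot\Gamma=\|R\|^2+\|bR'\|^2. \tag{16}$$

Since $\Lambda(T)\le h^3$, there is a time $t_0$ with $s(t_0)\in[S/2,S]$ and $|\lambda_\perp|\le h\lambda_0$. At that time $P<\lambda_0^2$, and
$$\rho-\lambda_0\le P/\lambda_0\le|\lambda_\perp|\,|M_\perp-M_\perp^*|/\lambda_0\le h^4.$$
So $Z(t_0)\le h^3$ and $\Gamma(t_0)\ge S/3$.

Fix a small constant $\gamma$ such that $0.95\le\chi_0\le1$ and $\chi_0''\le-1$ on $[-\gamma,\gamma]$. Call a time *regular* if $|\lambda_\perp|\le\gamma'\lambda_0$. Choose the constant $\gamma'$ so small that, at regular times and within $\gamma$ of each center:

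- $R$ is concave, and $R/\lambda_0\in[0.9,1.1]$;
- $R'$ points toward the center at distances in $[\gamma/2,\gamma]$.

Starting from $t_0$, we work for as long as
$$N/2\le b_j\le2N\ \text{ and }\ |\vartheta_j|\le\gamma\ \text{ for all }j,\qquad Z\le\Gamma/\log m. \tag{17}$$
Under (17), we have $Z\ge0$, $N\ge\Gamma\ge S/3$ and $\|\vartheta\|^2\le CZ/N=o(1)$. In particular, $G\succeq cI$.

The derivative of a nonzero combination of the modes in $\perp$ has degree below $n$. It cannot vanish at all $n$ centers and their antipodes. Hence
$$\Big\|\sum_{\iota\in\perp}\lambda_\iota\chi_\iota'(\varphi)\Big\|\ge c|\lambda_\perp|. \tag{18}$$

If $P=\lambda_0^2$ at some time, then $|\lambda_\perp|\ge cm\lambda_0$. By (18), at that time
$$\tfrac12\tfrac d{dt}(P-\lambda_0^2)=G_{00}\lambda_0^2-\lambda_\perp^\top G_{\perp\perp}\lambda_\perp\le CN^2\lambda_0^2-cN^2|\lambda_\perp|^2<0.$$
So the inequalities $P<\lambda_0^2$ and $\lambda_0>0$ persist.

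### E.2 Regular and irregular times

At a regular time, concavity gives $R(\varphi_j)\ge R(\varphi_j-\vartheta_j)+\vartheta_jR'(\varphi_j)$. The cluster fractions are $1/n+O(h^8)$, so
$$\langle R(\varphi-\vartheta)\rangle=(1+O(h^8))\lambda_0 .$$
Also $\rho-\lambda_0\le Cm^{-2}\rho$. Using (16), $-R^2\le\rho^2-2\rho R$ and $b_j\ge S/6$, we get
$$\rho\dot Z\le\rho\langle\rho-R\rangle-\|bR'\|^2\le Ch^8\rho^2+\rho\|R'\|-\frac{S^2}{36}\|R'\|^2\le\frac{C\rho^2}{S^2}.$$
Since $\dot\Gamma\ge\rho/3$, this gives $\dot Z\le CS^{-2}\dot\Gamma$.

At an irregular time, (18) gives $\|R'\|\ge c|\lambda_\perp|-C\lambda_0\|\vartheta\|\ge c|\lambda|$. Since $\rho\le|\lambda|$, equation (16) yields
$$\dot Z\le C|\lambda|-cN^2|\lambda|\le-c'N^2|\lambda|.$$

Now $\frac d{dt}(Z/\Gamma)\le\dot Z/\Gamma$ and $\Gamma\le B\le m^C$. Integrating from $t_0$ gives
$$\frac{Z}{\Gamma}+c'\int_{\rm irregular}N|\lambda|\le h^3+CS^{-2}\log m=O(\log^{-3}m).$$

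This improves the last condition in (17). It also shows that each neuron moves a total distance $o(1)$ at irregular times, because $|\dot z_j|\le CN|\lambda|$.

At regular times, $|\vartheta_j|$ decreases whenever it exceeds $\gamma/2$, and $\dot b_j/\lambda_0\in[0.9,1.1]$. Hence $|\vartheta_j|\le\gamma/2+o(1)$ and $b_j/N\in[0.8,1.25]$. All conditions in (17) hold with room to spare, so they hold forever. Therefore $G\succeq cI$ at all times. ∎

## F Proofs of the corollaries

**Corollary 5.2.** Choose the odd $p\ge3$ with $\beta<(p-2)/2\le\beta+1$. For $a=0$ we have $r_*=0$, and Theorem 5.1(b) applies. For $a=m^{\beta-(p-2)/2}\log^2m$, we have $1/m\le a=o(1)$ and $r=r_*/\log^2m$. So Theorem 5.1(a) applies. ∎

**Corollary 5.3.** In both cases GF has finite length and converges to a point $\theta_\infty$. Near this point the loss is smooth and at least $\mathcal L(\theta_\infty)$. It also satisfies $\|\nabla\mathcal L\|_2^2\ge\mu_1(\mathcal L-\mathcal L(\theta_\infty))$ for some $\mu_1>0$. This follows from (14) in case (a), and from $G\succeq cI$ in case (b).

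Apply the argument for (2) to $\mathcal L-\mathcal L(\theta_\infty)$. It shows that GD with small steps, once close enough to $\theta_\infty$, stays in this neighborhood and has limiting loss $\mathcal L(\theta_\infty)$. GF comes that close in finite time, and GD converges to GF on bounded time intervals as the step size tends to zero. ∎
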